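# Frequency safety filters can sustain oscillations under a lasting power imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies barrier-based frequency control of lossless networks with nonlinear swing dynamics, after a step that leaves generation and demand unequal. The controllers of Zhang and Cortés are stabilizing for balanced injections. We prove that under an imbalance they can prevent synchronization. Fix an inertial bus, any tuning of their safety filter, and any load step too large for the damping of that bus to absorb within the safe band. Then there is a three-bus network that starts at rest and oscillates forever after the step, although it would synchronize without control. For suitable large steps at two buses, the same holds for the full bilayered controller, whatever its predictive layer outputs. These networks have one controlled bus, light damping and a 1:2 resonance, and the oscillation survives small perturbations. For the safety filter alone, with line angles bounded away from $\pm\pi/2$, we show that two buses never suffice, and we determine up to an absolute constant the damping that ensures synchronization on every network. Finally, we give a communication-free safety controller that retains an energy-based convergence guarantee for every imbalance with a feasible steady state.

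## I. Introduction

A frequency safety controller is most needed when a generator is lost or a large load connects. The deficit then lasts until slower reserves arrive, and the controller must act throughout. A stability proof for balanced injections does not cover this regime, since there the controller eventually switches off. One therefore needs to know whether a safety controller that stays active lets the network settle.

*Literature review:* Zhang and Cortés [2] used control barrier functions [3] to build a local filter that keeps bus frequencies in prescribed bands. In [1] they combined it with a model predictive control (MPC) layer, and proved local asymptotic stability for balanced injections and arbitrary MPC output. Their simulations use a lasting imbalance. There the filter alone produces fluctuating inputs while the disturbance is constant, which they attribute to a lack of cooperation. Later work adds learning [4], economic dispatch [5] and measurement-based implementations [6], [7].

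Safety filters are known to create spurious equilibria, unbounded solutions and limit cycles in other settings [8], [9]. One known cause is a nonminimum-phase constraint [10], and for stable planar linear systems it is the only one [11]. The frequency constraint is minimum phase, since holding a bus at constant frequency leaves a damped network. For monotone vector fields and convex constraints, Allibhoy and Cortés [12] obtain global stability of the filtered flow, but sinusoidal power flows fall outside that theory. To our knowledge, these works leave open whether the controllers of [1], [2] synchronize the nonlinear network under a lasting imbalance.

*Statement of contribution:* We show that they need not, for any choice of gains.

1. Theorem IV.1 treats safe local laws that decrease in frequency and are Lipschitz in net power. If such a law turns a sinusoidal power swing into an acceleration with a positive second harmonic, then a step response oscillates forever on some three-bus path. This covers the filter of [2] and the usual quadratic-program filters. Theorem IV.2 extends the conclusion, for large steps, to the bilayered controller with arbitrary MPC output.
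2. Theorem V.1 treats the filter alone on any network, for solutions whose line angles $\lambda_e$ stay away from $\pm\pi/2$. They synchronize if $\sup|\dot\lambda_e\tan\lambda_e|<2\beta$, where $\beta$ is the smallest damping or barrier rate. For every tuning and all small $\beta$, this fails once $2$ is replaced by a certain absolute constant. Two-bus networks need no such condition.
3. Theorem VI.1 gives a Lipschitz safety controller that uses the same measurements as the filter. It converges from an explicit energy sublevel set whenever its steady state is feasible, and it shares the steady-state effort at least cost.

The construction uses classical 1:2 internal resonance [13] and averaging [16]. The sine nonlinearity and the filter each move energy between two modes according to a relation of Manley–Rowe type [14]. The two relations differ, so together they can feed both modes, much as in explosive wave interactions [15].

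## II. Preliminaries

*Notation.* We write $\mathrm i$ for the imaginary unit, $\mathbf 1$ for the vector of ones, and $(x)_+=\max\{x,0\}$. The mean of a $2\pi$-periodic function of $s$ is $\langle\cdot\rangle$.

*Graph theory.* All graphs are finite and connected. For a fixed orientation, $D$ is the edge-by-node incidence matrix.

*Averaging.* We use the following form of first-order averaging [16].

**Lemma II.1** *(Averaging with a slow input).* Let $H(s,\xi,u)$ be continuous, $2\pi$-periodic in $s$, and Lipschitz in $(\xi,u)$ on bounded sets. Consider
$$\dot\xi=H(t/\delta,\xi,u(t))+O(\delta),\qquad \dot{\tilde\xi}=\langle H(\cdot,\tilde\xi,u(t))\rangle,\qquad \xi(t_0)=\tilde\xi(t_0),$$
with remainder uniform on bounded sets. Fix $B,T>0$, and suppose $|u|,|\dot u|,\|\tilde\xi\|\le B$ on $[t_0,t_0+T]$. Then $\xi-\tilde\xi=O(\delta)$ on this interval, uniformly in $t_0$, $u$ and the initial value.

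*Proof.* While $\|\xi\|\le B+1$, the pair $(\xi,u)$ changes by $O(\delta)$ during a period $2\pi\delta$. The integral of $H-\langle H\rangle$ along it is therefore $O(\delta^2)$ per period and $O(\delta)$ in total. Gronwall's inequality gives the estimate, which keeps $\|\xi\|<B+1$ for small $\delta$. ∎

## III. Problem statement

We use the network model of [1], [17]:
$$\dot\lambda=D\omega,\qquad M_i\dot\omega_i=-E_i\omega_i+f_i+\alpha_i,\qquad f=p-D^TY_b\sin\lambda. \tag{1}$$
Here $\lambda=D\theta$ collects the line angles, $\omega=\dot\theta$ the frequency deviations, and $Y_b=\operatorname{diag}(b_e)$ the positive susceptances. The inertias satisfy $M_i\ge0$ and the dampings $E_i>0$. The input $\alpha_i$ vanishes outside a set $\mathcal I^u$ of controlled buses, which have positive inertia. The injection $p$ is constant, and we allow $\mathbf 1^Tp\ne0$.

Each controlled bus has a safe band $I=[\underline\omega,\bar\omega]$, thresholds $\underline\omega<\underline\omega^{\rm thr}<0<\bar\omega^{\rm thr}<\bar\omega$, and gains $\underline\gamma,\bar\gamma>0$. We omit the bus index where possible. Unless stated otherwise, controlled frequencies start in their bands.

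The controller of [1] is $\alpha=\alpha_{TL}+\alpha_{BL}$. Its top layer $\alpha_{TL}$ is the filter of [2]. It yields $\dot\omega=g(\omega,f+\alpha_{BL})$, where
$$Mg(\omega,f)=\begin{cases}\max\{f-E\omega,\ A(\omega)\},&\omega<\underline\omega^{\rm thr},\\ f-E\omega,&\underline\omega^{\rm thr}\le\omega\le\bar\omega^{\rm thr},\\ \min\{f-E\omega,\ A(\omega)\},&\omega>\bar\omega^{\rm thr}.\end{cases} \tag{2}$$
The barrier is $A(\omega)=\underline\gamma\frac{\underline\omega-\omega}{\underline\omega^{\rm thr}-\omega}$ in the first case and $A(\omega)=\bar\gamma\frac{\bar\omega-\omega}{\omega-\bar\omega^{\rm thr}}$ in the third. The bottom layer obeys
$$\dot\alpha_{BL}=-\alpha_{BL}/\tau-\omega+\hat u_{MPC},\qquad |\hat u_{MPC}|\le\epsilon|\alpha_{BL}|,\qquad \epsilon\tau<1. \tag{3}$$
The bound on $\hat u_{MPC}$ is enforced for every output of the MPC block. "The top layer alone" means $\alpha_{BL}\equiv0$.

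More generally, a *safe law* is a locally Lipschitz $g:I\times\mathbb R\to\mathbb R$ with $g(0,0)=0$ and $g(\underline\omega,\cdot)\ge0\ge g(\bar\omega,\cdot)$. Such a law leaves $I$ invariant. The law (2) is safe. It is nondecreasing and $1/M$-Lipschitz in $f$. On $I$ its slope in $\omega$ is at most $-\beta_i$, where
$$\beta_i=\frac1{M}\min\Big\{E,\ \frac{\underline\gamma}{\underline\omega^{\rm thr}-\underline\omega},\ \frac{\bar\gamma}{\bar\omega-\bar\omega^{\rm thr}}\Big\}.$$
For an uncontrolled bus with $M_i>0$ put $\beta_i=E_i/M_i$. Let $\beta$ be the smallest of these rates.

Let $\Upsilon=\{\lambda:\|\lambda\|_\infty<\pi/2\}$. A solution is *cohesive* if $\sup_t\|\lambda(t)\|_\infty<\pi/2$. It *synchronizes* if all frequencies tend to one constant. For an equilibrium angle $\lambda^\infty\in\Upsilon$, define
$$V_{\rm pot}(\lambda)=\sum_eb_e\int_{\lambda_e^\infty}^{\lambda_e}(\sin s-\sin\lambda_e^\infty)\,ds,\qquad c_\Upsilon=\min_{\partial\Upsilon}V_{\rm pot}>0.$$
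Without control, an imbalance shifts the equilibrium frequency to $\omega^\infty=\mathbf 1^Tp/\sum_iE_i$. The classical energy argument [17] then gives convergence from every state with
$$\lambda\in\Upsilon,\qquad V_{\rm pot}(\lambda)+\tfrac12\textstyle\sum_iM_i(\omega_i-\omega^\infty)^2<c_\Upsilon. \tag{4}$$
We ask three questions:

1. Do the controllers (2) and (3) preserve this guarantee?
2. If not, how much damping ensures synchronization?
3. Can safety be enforced without such a damping condition?

## IV. Sustained oscillations on three buses

### A. Main results

Consider a path $0$–$1$–$2$ in which only bus $0$ is controlled, with $\lambda=(\theta_1-\theta_0,\theta_2-\theta_1)$. For $t<0$ the injection is balanced, and the network rests at $\omega=0$, $\alpha=0$, $\lambda\in\Upsilon$. At $t=0$ the injection jumps by
$$(P+S,\,-S,\,0),\qquad S>0. \tag{5}$$
The resulting imbalance is $P$. If $P=-S$, this is a single load step at bus $1$.

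We say that the step response *oscillates robustly* if it is cohesive, satisfies $\limsup_{t\to\infty}|\omega_1-\omega_0|>0$, and retains both properties under small changes of the initial state, the injections, the susceptances and the parameters of buses $1$ and $2$.

**Theorem IV.1** *(A second harmonic leads to oscillation).* Let bus $0$ obey $\dot\omega_0=g(\omega_0,f_0)$, where $g$ is a safe law, globally Lipschitz in $f$ and strictly decreasing in $\omega$. Given $P\in\mathbb R$ and $S>0$, let $\omega^*\in I$ be the unique solution of $\langle g(\omega^*,P+S\cos s)\rangle=0$. Suppose
$$\Gamma:=\langle g(\omega^*,P+S\cos s)\cos2s\rangle>0.$$
Then, for every $\lambda^*\in(0,\pi/2)$, there is a path with positive inertias and dampings whose response to (5) oscillates robustly. The path can be chosen so that $\lambda(t)$ stays arbitrarily close to $(\lambda^*,0)$.

**Theorem IV.2** *(Failure of synchronization for every tuning).* Fix $M_0,E_0>0$, any parameters in (2) and (3), and $\lambda^*\in(0,\pi/2)$.

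(i) With the top layer alone, the conclusion of Theorem IV.1 holds for $P=-S$ and every $S>E_0|\underline\omega|$.

(ii) With both layers, it holds for $P=-S/\pi$ and every sufficiently large $S$. One path serves for all outputs of the MPC block.

In both cases, the same step response without control satisfies (4) and synchronizes.

### B. Construction of the network

Let $P,\Delta\in\mathbb R$ and $S,\Gamma>0$ be given, and let $\mu\in(0,\frac12]$ and $\delta>0$ be small. Put
$$\sigma=\tan\lambda^*,\qquad U=2\sqrt{\Gamma/\sigma},\qquad \nu=\Gamma/U=\sigma U/4,$$
$$w=4-3\mu,\qquad m_1=\frac w4,\qquad m_2=\frac{9\mu(1-\mu)}{4w}.$$
The network, with its injections after the step, is
$$\begin{gathered}M_j=\frac{\delta S}{U}m_j\ \ (j=1,2),\qquad E_1=\frac{\mu\nu}4M_1,\qquad E_2=\frac\nu4M_2,\\ b_1=\frac S{\delta U\cos\lambda^*},\qquad b_2=\frac{Sm_2}{\delta U}(w+4\delta\nu\Delta),\\ p_1=b_1\sin\lambda^*,\qquad p_2=0,\qquad p_0=P-p_1.\end{gathered} \tag{6}$$
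Bus $1$ is a generator that swings against bus $0$ with angular frequency about $1/\delta$. Bus $2$ is a smaller machine tuned near twice that frequency.

To treat both theorems together, let $\dot\omega_0=g(\omega_0,f_0+u(t))$, with $g$ a safe law and $u$ a given signal. We call a tuple of real numbers $\mathcal D=(\ell,a_+,h_1^-,h_1^+,h_2^+)$ *admissible* if $\ell>0$, $a_+\ge2$ and $2h_2^+\le a_+^2$. We set $a_-=h_2^-=1$ and $\Delta=2h_1^-$. For $\eta,\kappa,T_1>0$, consider two hypotheses.

**(A1)** The law $g$ is $(\ell\Gamma/S)$-Lipschitz in $f$.

**(A2)** For either sign the following holds. Let $F(t,s)$ be continuous and $2\pi$-periodic in $s$, with $|F(t,s)-P-Sa_\pm\cos s|\le\kappa S$. Let $\omega(t)\in I$ solve $\dot\omega=\langle g(\omega,F(t,\cdot))\rangle$ on $[0,t_1]$. Then
$$\big|\Gamma^{-1}\langle g(\omega(t),F(t,s))e^{-\mathrm iks}\rangle-h_k^\pm\big|\le\eta\qquad(k=1,2;\ \ T_1\le t\le t_1).$$

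Thus (A2) says that, at two reference amplitudes, the harmonics of the acceleration settle near known values.

### C. A trapping region

**Proposition IV.3** *(The amplitude cannot decay).* For every admissible $\mathcal D$ there is $\eta\in(0,\frac14]$ with the following property. Suppose (A1) and (A2) hold with this $\eta$, some $\kappa\le\eta$ and some $T_1$. Then there is $\mu>0$, depending only on $\mathcal D$, $\kappa$ and an upper bound for $\nu T_1$, such that the following holds for each $B>0$ and all small $\delta$.

For every signal with $|u|\le\kappa S/2$ and $|\dot u|\le B$, the step response of (6) oscillates robustly. For all $t\ge0$,
$$\lambda=(\lambda^*,0)+O(\delta),\qquad |\dot\lambda_1|\le(a_++1)U,\qquad \dot\lambda_2=O(1). \tag{7}$$
Moreover, $|\dot\lambda_1|$ exceeds $U/2$ somewhere in every interval of length $2\pi\delta$.

*Proof. Step 1: averaging.* Write $\theta_j-\theta_0=\lambda^*+\delta Ux_j$ for $j=1,2$. On bounded sets of $x$,
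$$b_1\sin\lambda_1=p_1+S(x_1-2\delta\nu x_1^2)+O(\delta^2).$$
In particular, $f_0=P+Sx_1+O(\delta)$. Let $\mathbf e=(1,0)^T$, $\mathbf d=(-1,1)^T$, and
$$\mathsf M=\operatorname{diag}(m_1,m_2),\qquad \mathsf E=\tfrac14\operatorname{diag}(\mu m_1,m_2),\qquad \mathsf K=\mathbf e\mathbf e^T+wm_2\mathbf d\mathbf d^T.$$
Dividing the equations of buses $1$ and $2$ by $S$ gives
$$\delta^2\mathsf M\ddot x+\mathsf Kx=\delta\nu Q+O(\delta^2),$$
$$Q=2x_1^2\mathbf e-\frac{\dot\omega_0}\Gamma\mathsf M\mathbf 1-\mathsf E\Big(\delta\dot x+\frac{\omega_0}U\mathbf 1\Big)-4\Delta m_2\mathbf d\mathbf d^Tx.$$
For $k=1,2$, let $\phi_k=(1,\ w/(w-k^2))^T$ and $n_k=\phi_k^T\mathsf M\phi_k$. Substitution shows that
$$\mathsf K\phi_k=k^2\mathsf M\phi_k,\qquad \phi_k^T\mathsf M\mathbf 1=\frac1{k^2},\qquad n_1=\frac w{4(1-\mu)},\qquad n_2=\frac w{4\mu}.$$
Bus $2$ contributes the fraction $\mu$ of $n_1$ and the fraction $1-\mu$ of $n_2$.

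Write $x=y_1\phi_1+y_2\phi_2$ and $z_k=(y_k-\mathrm i\delta\dot y_k/k)e^{-\mathrm ikt/\delta}$. Then
$$\dot z_k=-\frac{\mathrm i\nu}{kn_k}\,\phi_k^TQ\,e^{-\mathrm ikt/\delta}+O(\delta),$$
and $x_1=X(t/\delta)$, where $X(s)=\operatorname{Re}(z_1e^{\mathrm is}+z_2e^{2\mathrm is})$. Hence Lemma II.1 applies to $(z_1,z_2,\omega_0)$. Put
$$G_k=\Gamma^{-1}\langle g(\omega_0,P+u+SX(s))e^{-\mathrm iks}\rangle.$$
We have $\langle X^2e^{-\mathrm is}\rangle=\bar z_1z_2/2$ and $\langle X^2e^{-2\mathrm is}\rangle=z_1^2/4$. Let a prime denote differentiation in the slow time $\nu t$. The averaged system is $\dot\omega_0=\Gamma G_0$ together with
$$\begin{aligned}z_1'&=\frac{\mathrm i}{n_1}(G_1-\bar z_1z_2)-\Big[\frac{\mu(2-\mu)}8-\frac{2\mathrm i\mu\Delta}{w^2}\Big]z_1,\\ z_2'&=\frac{\mathrm i}{8n_2}(G_2-2z_1^2)-\Big[\frac{1-\mu+\mu^2}8-\frac{16\mathrm i(1-\mu)\Delta}{w^2}\Big]z_2.\end{aligned} \tag{8}$$

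*Step 2: amplitude equations.* The function $g(\omega_0,P+u+SX)\,dX/ds$ is the derivative of a periodic function of $s$, so its mean vanishes. This gives the exact identity
$$\operatorname{Im}(\bar z_1G_1)+2\operatorname{Im}(\bar z_2G_2)=0. \tag{9}$$
Write $z_1=ae^{\mathrm i\psi}$, $z_2=\mu\zeta e^{2\mathrm i\psi}$ and $h_k=G_ke^{-\mathrm ik\psi}$. After a shift of $s$, $h_k$ is the harmonic that appears in (A2) for
$$F(t,s)=P+u+S\big(a\cos s+\mu\operatorname{Re}(\zeta e^{2\mathrm is})\big). \tag{10}$$

In Steps 2 and 3, all implied constants depend only on $\mathcal D$. While $\frac12\le a\le a_++\frac12$ and $\mu|\zeta|\le\frac12$, (A1) gives $|h_k|\le\ell(a_++1)$ for $k=1,2$. By (8), $|\zeta|'\le C_0-\frac3{32}|\zeta|$ for some $C_0=C_0(\mathcal D)$. Fix $Z\ge2$ such that the right side is at most $-1$ for $|\zeta|\ge Z/2$. Then $|\zeta|\le Z$ is preserved, and it improves to $|\zeta|\le Z/2$ after slow time $Z/2$.

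In this region, $\psi'=\operatorname{Re}h_1/a+O(\mu)$. Using (9) to eliminate $\operatorname{Im}h_1$, we obtain from (8)
$$\zeta'=\frac{\mathrm i}8(h_2-2a^2)-\Big[\frac18+\mathrm i\Big(\frac{2\operatorname{Re}h_1}a-\Delta\Big)\Big]\zeta+O(\mu), \tag{11}$$
$$aa'=\mu\Big[\operatorname{Im}\big(\bar\zeta(2h_2-a^2)\big)-\frac{a^2}4+O(\mu)\Big]. \tag{12}$$

*Step 3: trapping for the averaged system.* Let
$$\mathcal K=\{1-\kappa/8\le a\le a_+,\ \ |\zeta|\le Z,\ \ \omega_0\in I\}.$$
Follow a solution from $\mathcal K$ for a slow time $T\ge Z$, to be fixed below. Given $T$, take $\mu$ so small that $\mu Z\le\kappa/4$ and, by (12), $|a-a(0)|\le\kappa/16$ throughout. The solution then stays in the region of Step 2.

Suppose $|a(0)-a_\pm|\le\kappa/8$. Then (10) satisfies the hypothesis of (A2), so $h_k=h_k^\pm+O(\eta)$ after slow time $\nu T_1$. Also $a=a_\pm+O(\eta)$ and $\mu\le\eta$. With $d_\pm=2h_1^\pm/a_\pm-\Delta$, equation (11) becomes
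$$\zeta'=-\big(\tfrac18+\mathrm id_\pm\big)(\zeta-\zeta_\pm)+O(\eta),\qquad \zeta_\pm=\frac{\mathrm i(h_2^\pm-2a_\pm^2)}{1+8\mathrm id_\pm}.$$
Therefore $\int_0^T|\zeta-\zeta_\pm|=O(\eta T)+O(1+\nu T_1)$. Integrating (12) gives
$$\frac{a(T)^2-a(0)^2}{2\mu}=R_\pm T+O(\eta T)+O(1+\nu T_1), \tag{13}$$
where
$$R_\pm=\frac{(2h_2^\pm-a_\pm^2)(2a_\pm^2-h_2^\pm)}{1+64d_\pm^2}-\frac{a_\pm^2}4.$$
Since $a_-=h_2^-=1$ and $d_-=0$, we have $R_-=\frac34$. Admissibility gives $R_+\le-1$.

Choose $\eta$ so that the first error in (13) is at most $T/4$ in absolute value. Next choose $T$ so that the second is at most $T/4$. Finally choose $\mu$ as above. Then $a^2$ increases by at least $\mu T/2$ if $a(0)$ is within $\kappa/8$ of $1$, and decreases by at least $\mu T$ if $a(0)$ is within $\kappa/8$ of $a_+$. In every case $a$ moves by at most $\kappa/16$. Consequently $|\zeta(T)|\le Z/2$, and $a(T)$ lies in a compact subinterval of $(1-\kappa/8,a_+)$ that is independent of $u$ and of the initial point.

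*Step 4: return to the network.* The quantities $a=|z_1|$ and $|\zeta|=|z_2|/\mu$ are functions of the network state alone. By Step 3 and Lemma II.1, for small $\delta$ every solution of (1) that is in $\mathcal K$ at some time is again in $\mathcal K$ a time $T/\nu$ later, with a uniform margin in $a$ and $|\zeta|$.

At the step, $x=\mathbf 1+O(\delta)$ and $\dot x=0$. Thus $a=1-\mu/w+O(\delta)$ and $|\zeta|=1/w+O(\delta)$, so the initial state is interior to $\mathcal K$. By induction, for all $t\ge0$,
$$1-\tfrac{3\kappa}{16}-O(\delta)\le|z_1|\le a_++\tfrac\kappa{16}+O(\delta),\qquad |z_2|\le\tfrac1{16}+O(\delta).$$
Now $\dot\lambda_1=U\operatorname{Re}(\mathrm iz_1e^{\mathrm it/\delta}+2\mathrm iz_2e^{2\mathrm it/\delta})$, and each $z_k$ changes by $O(\delta)$ per period. This gives (7) and the lower bound.

All these conclusions follow from strict inequalities on a fixed time interval, uniform over the compact set $\mathcal K$ and over $u$. By continuous dependence they survive small changes of the parameters and of the initial state. ∎

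**Remark IV.4** *(Why both nonlinearities are needed).* The quadratic terms in (8) conserve the mechanical energy $n_1|z_1|^2+4n_2|z_2|^2$. By (9), the controller terms conserve $n_1|z_1|^2+16n_2|z_2|^2$. With either set of terms alone, damping removes the oscillation. With both, the numerator of $R_\pm$ is positive exactly when $a^2/2<h_2<2a^2$. •

### D. Proofs of the main results

*Proof of Theorem IV.1.* Choose $\ell$ so that (A1) holds, and let $a_+=\max\{2,2\ell\}$. The functions $\bar g_\pm(\omega)=\langle g(\omega,P+Sa_\pm\cos s)\rangle$ are continuous and strictly decreasing. Since $g$ is safe, each has a unique zero $\omega_\pm\in I$. Define
$$h_k^\pm=\Gamma^{-1}\langle g(\omega_\pm,P+Sa_\pm\cos s)\cos ks\rangle.$$
Then $h_2^-=1$ and $|h_2^+|\le\ell a_+\le a_+^2/2$, so the data are admissible. Let $\eta$ be given by Proposition IV.3.

In the setting of (A2), $|\dot\omega-\bar g_\pm(\omega)|\le\ell\Gamma\kappa$. Given $r>0$, choose $c>0$ such that $|\bar g_\pm|\ge2c$ whenever $|\omega-\omega_\pm|\ge r$. If $\ell\Gamma\kappa\le c$, then $\omega$ enters the $r$-neighborhood of $\omega_\pm$ within time $T_1=(\bar\omega-\underline\omega)/c$ and stays there. For small $r$ and $\kappa$, uniform continuity of $g$ on compact sets gives (A2). Apply Proposition IV.3 with $u=0$. ∎

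*Proof of Theorem IV.2.* Integration by parts gives, for $0<\vartheta<\pi$,
$$\langle(-\cos s-\cos\vartheta)_+\cos2s\rangle=\frac{\sin^3\vartheta}{3\pi}. \tag{14}$$

(i) Let $N(s)=-S-E_0\omega^*+S\cos s$. Its mean is negative because $S>E_0|\underline\omega|$, while the mean of $M_0g$ is zero. Hence $\omega^*<\underline\omega^{\rm thr}$ and $\min N<A(\omega^*)$. Also $\max N=-E_0\omega^*>0\ge A(\omega^*)$. It follows that
$$M_0g=N+S(-\cos s-\cos\vartheta)_+$$
for some $\vartheta\in(0,\pi)$. By (14), $\Gamma>0$, and Theorem IV.1 applies.

(ii) Take $\Gamma=S/(3\pi M_0)$, $\ell=3\pi$ and $a_+=3$. Then (A1) holds. For $l\in[-\infty,0]$, let
$$\Theta_\pm(l,s)=\max\{-1/\pi+a_\pm\cos s,\ l\}.$$
The mean $\langle\Theta_\pm(l,\cdot)\rangle$ is nondecreasing in $l$, equals $-1/\pi$ at $l=-\infty$, and is positive at $l=0$. It is strictly increasing wherever it exceeds $-1/\pi$. So it has a unique zero $l_\pm<0$. Set $h_k^\pm=3\pi\langle\Theta_\pm(l_\pm,s)\cos ks\rangle$.

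We have $l_-=-1/\pi$, so $h_2^-=1$ by (14). The function $\Theta_+(l_+,s)+1/\pi-3\cos s$ is nonnegative with mean $1/\pi$, so $|h_2^+|\le3$. Thus $\mathcal D$ is admissible and consists of absolute constants. The corresponding $\eta$ is absolute too.

Fix a positive $r<\min\{|l_-|,|l_+|,\eta/(6\pi)\}$. Choose $c\in(0,\frac1{2\pi}]$ such that $|\langle\Theta_\pm(l,\cdot)\rangle|\ge2c$ for $|l-l_\pm|\ge r$, and put $\kappa=\frac12\min\{c,r\}$. Let $\omega_{\max}=\max\{|\underline\omega|,\bar\omega\}$, and take $S\ge E_0\omega_{\max}/\kappa$.

Define $l(\omega)=A(\omega)/S$ below the lower threshold and $l(\omega)=-\infty$ otherwise. This function decreases from $0$ to $-\infty$ on $I$. In the setting of (A2),
$$|M_0g(\omega,F)/S-\Theta_\pm(l(\omega),s)|\le2\kappa\qquad\text{for }\omega\le\bar\omega^{\rm thr}.$$
Above the upper threshold, $M_0\dot\omega/S\le-1/\pi+2\kappa\le-c$. Hence $\omega$ moves toward the interval $\{|l(\omega)-l_\pm|\le r\}$ at speed at least $cS/M_0$, and cannot leave it. On that interval the harmonics differ from $h_k^\pm$ by at most $3\pi(r+2\kappa)\le\eta$. This proves (A2) with $T_1=M_0(\bar\omega-\underline\omega)/(cS)$.

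Since $\nu=\frac12\sqrt{\sigma\Gamma}$, we have $\nu T_1\le1$ for large $S$. Therefore $\mu$ can be taken to be an absolute constant.

By (3), $|\alpha_{BL}|\le\omega_{\max}/(1/\tau-\epsilon)$ for every MPC output, and $|\dot\alpha_{BL}|$ is bounded independently of the network. For large $S$ the first bound is at most $\kappa S/2$. Apply Proposition IV.3 with $u$ equal to the realized signal $\alpha_{BL}$.

Finally, remove the controller and let $\delta\to0$ in (6). Then $\omega^\infty=O(1)$, and an equilibrium exists with $\lambda^\infty=(\lambda^*,0)+O(\delta^2)$. The initial energy in (4) is $O(1)$, whereas $c_\Upsilon$ is at least a positive multiple of $1/\delta$. So (4) holds for small $\delta$. ∎

The ratio of the initial energy to $c_\Upsilon$ tends to zero. Shrinking the energy sublevel set by a fixed factor therefore does not restore the guarantee.

**Remark IV.5** *(Other barrier functions).* The usual quadratic-program filter [3] clips $f-E\omega$ to an interval $[\underline A(\omega),\bar A(\omega)]$. Let both limits be Lipschitz and strictly decreasing on $I$, vanishing at $\underline\omega$ and $\bar\omega$, respectively. Choose $\omega^*>\underline\omega$ so close to $\underline\omega$ that $(\pi-1)|\underline A(\omega^*)|<\bar A(\omega^*)$. Put $S=\pi|\underline A(\omega^*)|$ and $P=E\omega^*-S/\pi$. Then
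$$Mg(\omega^*,P+S\cos s)=S\big((\cos s)_+-1/\pi\big).$$
This has mean zero and $\Gamma=S/(3\pi M)>0$, so Theorem IV.1 applies to every such filter. •

## V. Damping that ensures synchronization

We now consider arbitrary networks whose controlled buses run the top layer alone. Bands and gains may differ between buses.

**Theorem V.1** *(Damping threshold up to an absolute constant).*

(i) Every cohesive solution with
$$\limsup_{t\to\infty}\ \max_e|\dot\lambda_e\tan\lambda_e|<2\beta \tag{15}$$
synchronizes. Its limiting frequency is the point nearest to $\mathbf 1^Tp/\sum_iE_i$ in the intersection of the safe bands.

(ii) There is an absolute constant $C$ with the following property. For every controlled bus, every tuning, and every sufficiently small $\beta_*>0$, some three-bus path containing that bus has $\beta=\beta_*$ and a cohesive solution that does not synchronize, although $\sup_t\max_e|\dot\lambda_e\tan\lambda_e|\le C\beta$.

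*Proof.* (i) The state is bounded and the closed loop is locally Lipschitz, so $\dot\omega$ and $\alpha$ are bounded and Lipschitz in time. Let $L=D^TY_b\operatorname{diag}(\cos\lambda)D$. Almost everywhere,
$$M\ddot\omega+E\dot\omega+L\omega=\dot\alpha,$$
where $M$ and $E$ are now diagonal matrices. On the open set of times where $\alpha_i\ne0$, we have $M_i\dot\omega_i=A_i(\omega_i)$. There $\alpha_i\dot\omega_i\le0$ and $\ddot\omega_i=(A_i'/M_i)\dot\omega_i$, with $A_i'/M_i\le-\beta$. Consequently,
$$r:=-\alpha^T\dot\omega\ge0,\qquad \alpha^T\ddot\omega\ge\beta r.$$
Define the bounded functions
$$W_1=\tfrac12\dot\omega^TM\dot\omega+\tfrac12\omega^TL\omega+r,\qquad W_2=\omega^T(M\dot\omega-\alpha)+\tfrac12\omega^TE\omega.$$
The first is a Krasovskii-type energy with a barrier term, related to the Lyapunov functions of [12]. Differentiation gives
$$\dot W_1=-\dot\omega^TE\dot\omega-\alpha^T\ddot\omega-\tfrac12\sum_eb_e\dot\lambda_e^3\sin\lambda_e,\qquad \dot W_2=\dot\omega^TM\dot\omega+r-\omega^TL\omega.$$
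By (15), there is $\beta'\in(0,\beta)$ such that, for large $t$, the cubic term is at most $\beta'\omega^TL\omega$. For $k\in(\beta',\beta)$,
$$\frac d{dt}(W_1+kW_2)\le-(\beta-k)(\dot\omega^TM\dot\omega+r)-(k-\beta')\,\omega^TL\omega.$$
Barbalat's lemma [18] and cohesiveness give $M\dot\omega\to0$ and $D\omega\to0$. Every limit point is thus an equilibrium, with a common frequency $\omega^e$ in all the bands.

At such a point, $\mathbf 1^T\alpha=\omega^e\sum_iE_i-\mathbf 1^Tp$. Also, $\alpha_i>0$ forces $\omega^e=\underline\omega_i$, and $\alpha_i<0$ forces $\omega^e=\bar\omega_i$. These conditions identify $\omega^e$ as the stated nearest point.

(ii) Use the network from the proof of Theorem IV.2(ii), with $u=0$. A value of $S$ that works for $\lambda^*=\pi/4$ works for every smaller $\lambda^*$, with the same absolute $\mu$. As $\lambda^*\downarrow0$, the rate $\nu$ decreases continuously to zero. So $\beta=\mu\nu/4$ takes every sufficiently small value. By (7),
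$$\max_e|\dot\lambda_e\tan\lambda_e|\le4U\sigma+O(\delta)=16\nu+O(\delta)\le\frac{68}\mu\,\beta$$
for small $\delta$. ∎

If $\sin\lambda$ is replaced by $\lambda$, the cubic term disappears, and the same proof shows that every bounded solution synchronizes. The oscillations of Section IV therefore cannot be seen with linearized power flows. They also require three buses.

**Proposition V.2** *(Two buses do not suffice).* On a two-bus network with the top layer alone, every cohesive solution synchronizes.

*Proof.* Let $\lambda=\theta_1-\theta_2$, $s_1=-\lambda$ and $s_2=\lambda$. If $M_i>0$, then $\dot\omega_i=q_i(\omega_i,s_i)$. The function $q_i$ is Lipschitz and nondecreasing in $s\in J=[-\pi/2,\pi/2]$, and has slope at most $-\beta$ in $\omega_i$. Define the bounded Lipschitz function
$$\Psi_i(t)=\max_{r\in J}\int_r^{s_i(t)}q_i(\omega_i(t),s)\,ds.$$
A maximizer $r$ is a zero of $q_i(\omega_i,\cdot)$ or an endpoint of $J$. If $\dot\omega_i\ne0$, then $s_i-r$ has the sign of $\dot\omega_i$. The Lipschitz bound, cohesiveness and boundedness of $\dot\omega_i$ give $|s_i-r|\ge c|\dot\omega_i|$ for a constant $c>0$. Using the maximizer at time $t$ as a competitor at earlier times, we obtain almost everywhere
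$$\dot\Psi_i\le\dot\omega_i\dot s_i-c\beta\,\dot\omega_i^2.$$
If $M_i=0$, then $\dot\omega_i=(b\cos\lambda/E_i)\dot s_i$, and an inequality of the same form holds with $\Psi_i=0$.

Hence the derivative of $\frac12\dot\lambda^2+\Psi_1+\Psi_2$ is at most $-c'\|\dot\omega\|^2$ for some $c'>0$. Barbalat's lemma gives $\dot\omega\to0$. Since $\lambda$ is bounded and $\ddot\lambda\to0$, also $\dot\lambda\to0$. Conclude as in Theorem V.1(i). ∎

## VI. A safety controller that preserves synchronization

A law that is affine in $f$ generates no second harmonic. This suggests scaling the net power down near the edge of the band. The design below combines three known ideas: variable virtual inertia [19], barrier Lyapunov functions [20], and cost-weighted droop [21].

Let $\mathcal I^u$ be nonempty, with a common band and common thresholds, and let $c_i>0$ be cost weights. Let $\operatorname{dz}(\omega)$ be $\omega$ minus its projection onto $[\underline\omega^{\rm thr},\bar\omega^{\rm thr}]$. Let $\chi$ be the continuous function equal to $0$ between the thresholds, equal to $1$ outside $(\underline\omega,\bar\omega)$, and affine on the two remaining intervals. Consider the locally Lipschitz controller
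$$\alpha_i=\chi(\omega_i)(E_i\omega_i-f_i)-\operatorname{dz}(\omega_i)/c_i,\qquad i\in\mathcal I^u. \tag{16}$$
The function $\varphi=\operatorname{dz}/(1-\chi)$ is nondecreasing and maps the open band onto $\mathbb R$. So, for every $p$, exactly one $\omega^\infty$ in the open band satisfies
$$\omega^\infty\sum_iE_i+\varphi(\omega^\infty)\sum_{i\in\mathcal I^u}c_i^{-1}=\mathbf 1^Tp.$$
On $\mathcal I^u$ put $\alpha_i^\infty=-\varphi(\omega^\infty)/c_i$ and $\chi_i=\chi$. Elsewhere set both to zero.

**Theorem VI.1** *(Safety, convergence and cost under an imbalance).* The closed loop (1), (16) has the following properties.

(i) For any continuous $p(t)$ and any initial state, each controlled frequency enters the open band in finite time and remains there.

(ii) Let $p$ be constant, and suppose some $\lambda^\infty\in\Upsilon\cap\operatorname{range}(D)$ solves $D^TY_b\sin\lambda^\infty=p+\alpha^\infty-\omega^\infty E\mathbf 1$. Then every cohesive solution converges to $(\lambda^\infty,\omega^\infty\mathbf 1)$, and $\alpha\to\alpha^\infty$. A solution is cohesive if initially $\lambda\in\Upsilon$, the controlled frequencies are in the open band, and
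$$V:=V_{\rm pot}(\lambda)+\sum_i\int_{\omega^\infty}^{\omega_i}\frac{M_i(y-\omega^\infty)}{1-\chi_i(y)}\,dy<c_\Upsilon.$$

(iii) The cost $\sum_{i\in\mathcal I^u}c_i(\alpha_i^\infty)^2$ is at most that of any constant input whose steady-state frequency equals $\omega^\infty$ or lies between the thresholds.

*Proof.* (i) Outside the open band, $M_i\dot\omega_i=-\operatorname{dz}(\omega_i)/c_i$. This points toward the band and is bounded away from zero.

(ii) In the open band, a controlled bus obeys
$$\frac{M_i}{1-\chi(\omega_i)}\dot\omega_i=f_i-E_i\omega_i-\varphi(\omega_i)/c_i.$$
Also $\dot V_{\rm pot}=-(f-f^\infty)^T(\omega-\omega^\infty\mathbf 1)$, where $f_i^\infty=E_i\omega^\infty-\alpha_i^\infty$. Therefore
$$\dot V=-\sum_iE_i(\omega_i-\omega^\infty)^2-\sum_{i\in\mathcal I^u}\frac{(\omega_i-\omega^\infty)(\varphi(\omega_i)-\varphi(\omega^\infty))}{c_i}\le0.$$
If $V<c_\Upsilon$ initially, $\lambda$ stays in a compact subset of $\Upsilon$.

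For controlled buses, the integrals in $V$ diverge at the edges of the band. By (i), any cohesive solution thus eventually stays in a compact subset of the domain of $V$. LaSalle's principle [18] shows that its limit points satisfy $\omega=\omega^\infty\mathbf 1$ and $f=f^\infty$. Since $\lambda-\lambda^\infty\in\operatorname{range}(D)$, they also satisfy
$$(\lambda-\lambda^\infty)^TY_b(\sin\lambda-\sin\lambda^\infty)=0.$$
Strict monotonicity of the sine gives $\lambda=\lambda^\infty$.

(iii) We may assume $\alpha^\infty\ne0$ and, by symmetry, $\omega^\infty<\underline\omega^{\rm thr}$. A competing input $\alpha$ has steady-state frequency at least $\omega^\infty$, so $\mathbf 1^T\alpha\ge\mathbf 1^T\alpha^\infty>0$. By Cauchy–Schwarz its cost is at least $(\mathbf 1^T\alpha^\infty)^2/\sum_{i\in\mathcal I^u}c_i^{-1}$, which is the cost of $\alpha^\infty$. ∎

On the networks (6), the initial value of $V$ is $O(1)$ while $c_\Upsilon\to\infty$ as $\delta\to0$. So (16) synchronizes the step responses of Theorem IV.2 for small $\delta$. In exchange, it modifies the dynamics throughout the margins beyond the thresholds, even when the frequency is already returning.

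## VII. Conclusions

The stability guarantee of [1], [2] does not extend to a lasting imbalance. For every tuning, a step can leave a three-bus network oscillating forever, and for suitable large steps no MPC output prevents this. For cohesive solutions under the filter alone, three buses are necessary, and condition (15) is sharp up to an absolute constant. The controller (16) needs no damping condition.

The examples are stiff and lightly damped, and their uncontrolled frequencies need not stay in the safe band. We have not shown that the oscillation is periodic, or that this mechanism caused the fluctuations simulated in [1]. The best constant in (15), and the effects of actuator limits and line losses, remain open.
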